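# Sharp Limits of Single-loop Deformation Control of an Euler-Bernoulli Beam with In-domain Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well one feedback loop can hold an undamped, simply supported-shear hinged beam that is driven by bounded pointwise forces. The loop measures the velocity at a point $\xi$ and applies a force there, on which no bound is imposed. Performance is the peak-to-peak gain from force to deflection, in the worst case over the position of the force. Let $\varepsilon_n$ be the amplitude of the $n$th mode at $\xi$. Up to constants, uniform for $\xi$ away from $0$, the gain of a fixed damper is $\sum n^{-2}\varepsilon_n^{-2}$. The best gain of loops with phase in $[-\vartheta,\vartheta]$, for fixed $\pi/4\le\vartheta<\pi/2$, is $\sum n^{-3}\varepsilon_n^{-2}$. The best gain of all linear time-invariant loops is $\sum n^{-3}\varepsilon_n^{-1}$, and a passive infinite-dimensional loop tuned to $\xi$ attains this order. We also construct one passive network that gives exponential input-to-state stability in the energy norm whenever $\inf n\varepsilon_n>0$, in particular at every quadratic irrational. If this condition fails and an actuator is at the shear hinged end, no control at $\xi$ gives such stability.

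## I. Introduction

This work concerns the performance that a single feedback loop can deliver on an undamped Euler-Bernoulli beam with pointwise actuators. The question comes from the scheme of Badkoubeh, Zheng and Zhu [1] for deformable micro-mirrors, where every sensor and loop is costly. In that scheme, $N$ actuators shape the beam in open loop and one more, at $\xi$, applies the force $-kw_t(\xi,t)$. The scheme rests on an input-to-state estimate for bounded forces [1, Theorem 4], which implies convergence to the desired shape [1, Corollary 5]. The estimate is stated for rational $\xi$. We ask what remains at other positions, and how much a better loop can gain.

Ammari and Tucsnak [2] showed that this damper is exponentially stabilizing exactly when $\xi$ is a reduced fraction with odd numerator. The parity condition is needed in [1] too, since $\xi=2/3$ is a node of the second mode. At suitable irrational points, smooth solutions decay polynomially [2]; see [3] for the general theory. A second loop acting on the bending moment can restore exponential decay at every position [4]. Decay rates for smooth data do not, however, bound the response to persistent point forces. For that problem, Schwenninger, Wierzba and Zwart [5] give a sufficient condition in the form of a series over the eigenvalues, which is not necessary in general. We know of no earlier lower bound for this beam that covers a whole class of loops.

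Let $\varepsilon_n=\sqrt2\,|\sin((n-\frac12)\pi\xi)|$. Let $\mu$ be the exponent of approximation of $\xi$ by the nodes of the modes, which are the fractions $2p/q$ with $q$ odd. The table summarizes our main result. The gain is taken in the worst case over the actuator positions, the loop force is unconstrained, and the orders are uniform for $\xi$ away from $0$.

| Loop at $\xi$ | Order of the best gain | Finite gain |
|---|---|---|
| Fixed damper, as in [1] | $\sum n^{-2}\varepsilon_n^{-2}$ | only for reduced fractions with odd numerator |
| Phase within $\pm\vartheta$, with $\pi/4\le\vartheta<\pi/2$ fixed | $\sum n^{-3}\varepsilon_n^{-2}$ | yes if $\mu<5/2$, no if $\mu>5/2$ |
| Any linear time-invariant loop | $\sum n^{-3}\varepsilon_n^{-1}$ | yes if $\mu<4$, no if $\mu>4$ |

The second order is attained by the loop $\sqrt s$, which needs no tuning and works for almost every $\xi$. The third is attained by a passive loop, so active linear loops gain at most a constant factor. If $\mu>4$ and an actuator is at $x=1$, even nonlinear and noncausal controls fail. For the same layout, we also find exactly the positions at which some loop achieves the exponential energy estimate of [1].

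The optimal design uses the near field of a point force, which makes the beam react at a node like a small mass. If the loop cancels this reactance, the damping of a nearly nodal mode becomes proportional to $\varepsilon_n$ instead of $\varepsilon_n^2$. Tuned absorbers [6], half-order wave absorbers [7] and impedance matching [8] are classical, and the designs build on them. The lower bound combines interpolation constraints, familiar from $L^1$ control [9], with the Besov-type bound for Laplace transforms of measures used in [10]. Series of the above type are classical in number theory [11], [12].

Section II sets up the model and Section III states the main theorem. Its upper and lower bounds are proved in Sections IV and V. Section VI treats the energy norm, Section VII gives examples, and Section VIII concludes.

## II. Model of the Beam with One Feedback Loop

We take the model of [1], writing $\xi$ for $x_{N+1}$ and $u$ for the loop force:

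$$
\begin{aligned}
&w_{tt}+w_{xxxx}=\sum_{j=1}^N\alpha_j(t)\delta(x-x_j)+u(t)\delta(x-\xi),\\
&w(0,t)=w_{xx}(0,t)=w_x(1,t)=w_{xxx}(1,t)=0,\\
&w(x,0)=h_0(x),\qquad w_t(x,0)=h_1(x).
\end{aligned}\tag{1}
$$

Here $x_j\in(0,1]$ and $(h_0,h_1)\in X=\Phi\times L^2(0,1)$, where $\Phi=\{f\in H^2(0,1):f(0)=f'(1)=0\}$ has the norm $\|f''\|_{L^2}$. Set

$$\beta_n=(n-\tfrac12)\pi,\qquad \omega_n=\beta_n^2,\qquad \phi_n(x)=\sqrt2\sin\beta_nx,\qquad \varepsilon_n=|\phi_n(\xi)|.$$

Equation (1) is understood weakly: the coefficients $w_n=\langle w,\phi_n\rangle$ satisfy, as distributions,

$$\ddot w_n+\omega_n^2w_n=\sum_j\phi_n(x_j)\alpha_j+\phi_n(\xi)u.\tag{2}$$

We fix $\xi_0>0$ and assume $\xi\in[\xi_0,1]$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\xi_0$, and on $k$ or $\vartheta$ when these occur.

The dynamic Green's function is

$$G(x,y;s)=\sum_{n\ge1}\frac{\phi_n(x)\phi_n(y)}{D_n},\qquad D_n=s^2+\omega_n^2.\tag{3}$$

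For $x\le y$ and $s=i\beta^2$ it equals

$$G=\frac1{2\beta^3}\left[\frac{\sin\beta x\,\cos\beta(1-y)}{\cos\beta}-\frac{\sinh\beta x\,\cosh\beta(1-y)}{\cosh\beta}\right].\tag{4}$$

We often omit the argument $s$. On $\mathbb C_+=\{\operatorname{Re}s>0\}$, (3) gives $|G|\le1/\operatorname{Re}s$ and $\operatorname{Re}(sG(\xi,\xi))>0$.

**Definition 1.** A *linear loop* is a law $\hat u=-Z(s)\hat v$, where $v=w_t(\xi,\cdot)$ and hats denote Laplace transforms. We require $Z$ to be real on the real axis, and both $Z$ and

$$Q=\frac{sZ}{1+sZ\,G(\xi,\xi)}$$

to be holomorphic on some right half-plane, with $Q$ polynomially bounded there. The loop is *passive* if $Z\not\equiv0$ is holomorphic on $\mathbb C_+$ with $\operatorname{Re}Z\ge0$. It is *$\vartheta$-sectorial*, where $\vartheta<\pi/2$, if moreover $|\arg Z|\le\vartheta$ on $\mathbb C_+$.

For passive $Z$ the requirement on $Q$ is automatic. Indeed, $Q/s=1/(sG(\xi,\xi)+1/Z)$ has positive real part, so $|Q|\le C(1+|s|)^3/\operatorname{Re}s$ on $\mathbb C_+$.

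The closed-loop Green's function is

$$H(x,y)=G(x,y)-G(x,\xi)\,Q\,G(\xi,y).\tag{5}$$

With $F(x)=\int_0^1G(x,y)(sh_0+h_1)\,dy$, the closed-loop solution is given by

$$\hat w(x)=F(x)-G(x,\xi)\frac Qs\big(sF(\xi)-h_0(\xi)\big)+\sum_jH(x,x_j)\hat\alpha_j.\tag{6}$$

Equivalently,

$$\hat w(x)=\frac{h_0(x)}s+\int_0^1\Big(Hh_1-\frac1sH_{yy}h_0''\Big)dy+\sum_jH(x,x_j)\hat\alpha_j.\tag{7}$$

**Definition 2.** Let $g(x,y;\cdot)$ be the inverse Laplace transform of $H(x,y;\cdot)$. The *gain* $\Gamma(Z,\xi)$ is the supremum over $x,y\in[0,1]$ of the total variation of $g(x,y;\cdot)$. It is $\infty$ if some $g(x,y;\cdot)$ is not a finite measure.

Thus $\Gamma$ is the best constant for which $\sup|w|\le\Gamma\sum_j\|\alpha_j\|_\infty$ holds for all layouts and zero initial data; compare [5, Theorem 3.4].

To isolate one resonance, put $G_n=G-\phi_n(x)\phi_n(y)/D_n$ and

$$\Omega_n=\{i\beta^2:\beta\in\mathbb C,\ |\beta-\beta_n|\le3\pi/4\},\qquad I_n=\{\omega\ge1:|\sqrt\omega-\beta_n|\le3\pi/4\}.$$

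The set $\Omega_n$ contains $iI_n$ and the disc $|s-i\omega_n|\le n$.

**Lemma 1.** *On $\Omega_n$, uniformly in $x$ and $y$,*

$$|G_n|\lesssim n^{-3},\qquad|\partial_sG_n|\lesssim n^{-4},\qquad|\partial_y^2G_n|\lesssim n^{-1}.\tag{8}$$

*Moreover,*

$$G_n(\xi,\xi;i\omega_n)=-E_n+O(\varepsilon_nn^{-3}),\qquad E_n=\frac{\sinh\beta_n\xi\,\cosh\beta_n(1-\xi)}{2\beta_n^3\cosh\beta_n}\asymp n^{-3}.\tag{9}$$

The proof is in Appendix A. The term $E_n$ is the near field mentioned in the introduction.

For $s=i\omega$ with $\omega\in I_n$, we write $\tau=(\omega-\omega_n)/n$, and a prime denotes $d/d\tau$. Then $|\tau|\lesssim1$, $\omega\asymp n^2$, $|D_n'|\lesssim n^3$, and $-D_n/\tau\asymp n^3$. Factoring $\beta_m^4-\omega^2$ also gives

$$3m^3\le|\omega_m^2-\omega^2|\asymp|m-n|(m+n)^3\qquad(m\ne n).\tag{10}$$

## III. Optimal Gain of a Single Loop

Let $S_{a,b}(\xi)=\sum_{n\ge1}n^{-a}\varepsilon_n^{-b}\in(0,\infty]$. For constant forces $\bar\alpha_j$, let $\bar w^d=\sum_jG(\cdot,x_j;0)\bar\alpha_j$ be the desired shape. The regulation error is $e=w-\bar w^d$.

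**Theorem 2.** *Let $\xi\in[\xi_0,1]$.*

1. *The damper $Z\equiv k>0$ has $\Gamma\asymp S_{2,2}(\xi)$.*
2. *Every $\vartheta$-sectorial loop has $\Gamma\gtrsim S_{3,2}(\xi)$, and $Z=\sqrt s$ has $\Gamma\lesssim S_{3,2}(\xi)$.*
3. *Every linear loop has $\Gamma\gtrsim S_{3,1}(\xi)$, and some passive loop $Z_\xi$ has $\Gamma\lesssim S_{3,1}(\xi)$.*

*For each of the loops $k$, $\sqrt s$ and $Z_\xi$, if the corresponding series is finite, there is a bounded function $\gamma$ with $\gamma(t)\to0$ such that*

$$\|e(\cdot,t)\|_\infty\le\gamma(t)\,\|(h_0-\bar w^d,h_1)\|_X+\Gamma\sum_j\|\alpha_j-\bar\alpha_j\|_\infty.\tag{11}$$

*If in addition the $\alpha_j$ are bounded and tend to $\bar\alpha_j$, then $e(x,t)\to0$ for every $x$.*

The three series can be read from a continued fraction. Let $p_\ell/q_\ell$ be the convergents of $\xi/2$, with $1=q_0<q_1<\cdots$. For rational $\xi$, use the shorter expansion and let the denominator after the last one be $\infty$.

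**Lemma 3.** *For $(a,b)\in\{(2,2),(3,2),(3,1)\}$,*

$$S_{a,b}(\xi)\asymp\sum_{\ell:\ q_\ell\text{ odd}}\frac{q_{\ell+1}^{\,b}}{q_\ell^{\,a}}.\tag{12}$$

The proof is in Appendix B. Define $\mu(\xi)$ as the supremum of those $\mu$ for which $|\xi-2p/q|<q^{-\mu}$ holds for infinitely many pairs $(p,q)$ with $q>0$ odd. It equals $2$ for almost every $\xi$ and, by Roth's theorem, for every algebraic irrational.

**Corollary 4.** *The damper has finite gain exactly when $\xi$ is a reduced fraction with odd numerator. Some sectorial loop has finite gain if $\mu(\xi)<5/2$, and none has if $\mu(\xi)>5/2$. For linear loops, and for passive loops, the same holds with $4$ in place of $5/2$.*

*Proof.* One of any two consecutive $q_\ell$ is odd, and for $a=b=2$ every term in (12) is at least $1$. So $S_{2,2}<\infty$ exactly when $\xi/2$ is rational with even reduced denominator.

If $\mu(\xi)<\mu'<1+a/b$, then $q_{\ell+1}\le C_\xi q_\ell^{\mu'-1}$ for odd $q_\ell$. Since $q_{\ell+2}\ge2q_\ell$, the sum (12) converges. If $\mu(\xi)>1+a/b$, the terms of $S_{a,b}$ are unbounded. ∎

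**Remark 1.** A bound on the loop force is impossible when $\inf\varepsilon_n=0$, which includes every irrational $\xi$. By (2), the force $\cos\omega_nt$ at $x=1$ makes $w_n$ unbounded whenever $|u|\le1/(2\varepsilon_n)$.

## IV. Passive Loop Design

This section proves the upper bounds in Theorem 2 and the statements on $e$. We may assume that the relevant series is finite, so that every $\varepsilon_n$ is positive.

### A. From frequency estimates to the gain

**Lemma 5.** *Let $Z$ be passive. Assume that $Q$ extends meromorphically across $i\mathbb R\setminus\{0\}$, that $Q/s$ is continuous on $\{\operatorname{Re}s\ge0,\ |s|\le2\}$, and that $\|Q(i\,\cdot)\|_{C^1[-2,2]}\lesssim1$. Let $0<\sigma_n\lesssim n$ satisfy $\Sigma=\sum1/(n^2\sigma_n)<\infty$. Suppose that on each $I_n$, with $\lambda=|\tau|+\sigma_n/n$,*

$$|H|\lesssim n^{-3}\lambda^{-1},\qquad|H'|\lesssim n^{-3}\lambda^{-2},\qquad|H_{yy}|\lesssim n^{-1}\lambda^{-1}.\tag{13}$$

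*Then $\Gamma\lesssim\Sigma$, and the statements on $e$ in Theorem 2 hold.*

*Proof.* On $\mathbb C_+$, $H$ is bounded by powers of $1+|s|$ and $1/\operatorname{Re}s$. By the hypotheses it extends continuously to the imaginary axis. Hence $g$ is a tempered distribution supported in $[0,\infty)$, with Fourier transform $H(i\omega)$.

Take a partition of unity subordinate to $[-2,2]$ and the intervals $\pm I_n$, whose member $\chi_n$ on $I_n$ satisfies $|\partial_\omega\chi_n|\lesssim1/n$. By (13),

$$\|\chi_nH\|_{L^2}\lesssim n^{-2}\sigma_n^{-1/2},\qquad\|\partial_\omega(\chi_nH)\|_{L^2}\lesssim n^{-2}\sigma_n^{-3/2}.$$

The Carlson-Beurling inequality $\|\check f\|_{L^1}\lesssim\|f\|_{L^2}^{1/2}\|\partial_\omega f\|_{L^2}^{1/2}$ bounds the contribution of $I_n$ to $\|g\|_{L^1}$ by $O(n^{-2}\sigma_n^{-1})$. Negative frequencies are symmetric, and $[-2,2]$ contributes $O(1)$. Since $\Sigma\gtrsim1$, we get $\Gamma\lesssim\Sigma$.

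Now let all $\alpha_j=0$, and consider the operator

$$\mathcal R(s):X\to C[0,1],\qquad(h_0,h_1)\mapsto\hat w-h_0/(s+1).$$

It is norm continuous up to the imaginary axis, by (6) near $0$ and by (7) elsewhere. By (7) and (13),

$$\int_{I_n}\|\mathcal R(i\omega)\|\,d\omega\lesssim n^{-2}\log(2+n/\sigma_n).$$

This is summable, because $\sigma_n\ge1/(\Sigma n^2)$. Fourier inversion and the Riemann-Lebesgue lemma for Bochner integrals give $\|w(\cdot,t)\|_\infty\le\gamma(t)\|(h_0,h_1)\|_X$, with $\gamma$ bounded and tending to $0$.

The loop sees only the velocity. So $e$ solves the same problem as $w$, with data $(h_0-\bar w^d,h_1)$ and inputs $\alpha_j-\bar\alpha_j$. This proves (11), and dominated convergence proves the last statement. ∎

We shall use the elementary inequality

$$|a+b|\ge\cos\vartheta\,\max(|a|,|b|)\qquad\text{if }\operatorname{Re}a\ge0,\ |\arg b|\le\vartheta.\tag{14}$$

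To verify (13), put $K=1/(sZ)$, so that $Q=1/(G(\xi,\xi)+K)$. Substituting the definition of $G_n$ in (5) gives

$$H=G_n+\frac UV,\qquad V=\varepsilon_n^2+D_nW,\qquad W=G_n(\xi,\xi)+K,\tag{15}$$

where

$$U=\phi_n(x)\phi_n(y)W-\phi_n(\xi)\big[\phi_n(x)G_n(\xi,y)+\phi_n(y)G_n(x,\xi)\big]-D_nG_n(x,\xi)G_n(\xi,y).$$

Applying $\partial_y^2$ multiplies the bounds on $\phi_n(y)$ and $G_n(\cdot,y)$ by $n^2$. The third estimate in (13) is therefore proved exactly as the first, and we do not repeat it.

### B. The damper and the half-order loop

Let $\kappa=n$ for $Z\equiv k$, and $\kappa=1$ for $Z=\sqrt s$. Take $\sigma_n=n\varepsilon_n^2/\kappa$, so that $\Sigma=S_{2,2}$ or $S_{3,2}$, respectively.

On $I_n$ we have $|K|\asymp|\operatorname{Im}K|\asymp\kappa n^{-3}$ and $|K'|\lesssim\kappa n^{-3}$. By (8),

$$|U|+|U'|\lesssim\kappa n^{-3},\qquad|V'|\lesssim\kappa.$$

Since $G_n$ is real on $iI_n$, we have $|V|\ge|D_n\operatorname{Im}K|\gtrsim\kappa|\tau|$. Also $\varepsilon_n^2\le|V|+O(\kappa|\tau|)$. Hence $|V|\gtrsim\varepsilon_n^2+\kappa|\tau|=\kappa\lambda$, and (13) follows from (15).

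On the half-disc in Lemma 5, (14) gives $|1+sZG(\xi,\xi)|\gtrsim1$, and $sZ$ is $C^1$ on the imaginary axis. All hypotheses of the lemma thus hold.

### C. The tuned loop

Take $\sigma_n=n\varepsilon_n$, so that $\Sigma=S_{3,1}$. The loop is a series connection of a lossless element and a bank of damped resonators:

$$
\frac1{Z_\xi}=sK_0+\frac1{Z_1},\qquad
K_0=\rho\sum_{m\ge1}\frac1{s^2+\omega_m^2+d_mm^3},\qquad
Z_1=\sqrt s+\sum_{m\ge1}\frac{\omega_ms}{s^2+2\sigma_ms+\omega_m^2}.\tag{16}
$$

It is passive, and $K=K_0+K_1$ with $K_1=1/(sZ_1)$. The parameters of $K_0$ are chosen to cancel the near field at every resonance.

**Claim 6.** *There are $\rho,d_*>0$, depending only on $\xi_0$, and $d_m\in[d_*,1]$ such that $K_0(i\omega_n)=E_n$ for all $n$. On $I_n$, the function $K_0-\rho/(D_n+d_nn^3)$ and its derivative in $\tau$ are $O(n^{-3})$.*

**Claim 7.** *On $I_n$, write $Z_1=A+R$, where $A$ is the term $m=n$ of the series. Then $|R|+|R'|\lesssim n$ and $\operatorname{Re}R\gtrsim n$.*

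The proofs are in Appendices C and D. Here $\lambda=|\tau|+\varepsilon_n$. Since $A=i\omega\omega_n/(D_n+2i\sigma_n\omega)$,

$$|A|\asymp\frac n\lambda,\qquad\operatorname{Re}A\asymp\frac{n\varepsilon_n}{\lambda^2},\qquad-\frac{\operatorname{Im}A}{\tau}\asymp\frac n{\lambda^2},\qquad|A'|\lesssim\frac n{\lambda^2}.$$

It follows that $|Z_1|\asymp n/\lambda$. Indeed, $A$ dominates when $\lambda$ is small, and $|Z_1|\ge\operatorname{Re}R$ in all cases. From $K_1=-(\operatorname{Im}Z_1+i\operatorname{Re}Z_1)/(\omega|Z_1|^2)$ we obtain

$$|K_1|\lesssim n^{-3}\lambda,\qquad|K_1'|\lesssim n^{-3},\qquad|\operatorname{Im}K_1|\gtrsim n^{-3}(\varepsilon_n+\lambda^2).\tag{17}$$

Fix $\tau_0>0$ small enough that, for $|\tau|\le\tau_0$:

- $|D_n|\le d_*n^3/2$;
- $\operatorname{Re}K_1$ has the sign of $\tau$ whenever $|\tau|\ge\varepsilon_n$.

The second requirement can be met because $|\operatorname{Im}A|\gtrsim n/|\tau|$ then dominates $R$.

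*The range $|\tau|\le\tau_0$.* The real function $W_0=G_n(\xi,\xi)+K_0$ is $O(\varepsilon_nn^{-3})$ at $\tau=0$, by (9) and Claim 6. Every term of its series is nondecreasing in $\omega$, and the $n$th term of $K_0$ has derivative $\gtrsim n^{-3}$. Together with (8) and Claim 6, this gives $W_0'\asymp n^{-3}$. By (17), $W=W_0+K_1$ then yields

$$|W|+|U|\lesssim n^{-3}\lambda,\qquad|W'|+|U'|\lesssim n^{-3},\qquad|V'|\lesssim\lambda.$$

We show that $|V|\gtrsim\lambda^2$. Let $c$ be a small constant and $C$ a large one.

- If $|\tau|\le c\varepsilon_n$, then $|D_nW|\lesssim|\tau|\lambda$ gives $|V|\ge\varepsilon_n^2/2$.
- If $|\tau|\ge C\varepsilon_n$, then $W_0$ and $\operatorname{Re}K_1$ have the sign of $\tau$, and $|W_0|\gtrsim n^{-3}|\tau|$. Thus $-D_n\operatorname{Re}W\gtrsim\tau^2$, which dominates $\varepsilon_n^2$.
- In between, $|V|\ge|D_n\operatorname{Im}K_1|\gtrsim|\tau|\varepsilon_n\asymp\lambda^2$.

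Now (13) follows from (15).

*The range $|\tau|\ge\tau_0$.* Here $\lambda\asymp1$ and $|G|+|G'|\lesssim n^{-3}$. By (17), $|Q|\le1/|\operatorname{Im}K_1|\lesssim n^3$, and hence

$$|QK_0|=|1-Q(G(\xi,\xi)+K_1)|\lesssim1.$$

Claim 6 gives $|K_0'|\lesssim n^{-3}+n^3K_0^2$. Therefore $|Q'|=|Q|^2\,|G(\xi,\xi)'+K_0'+K_1'|\lesssim n^3$, also at the pole of $K_0$ by continuity. Formula (5) yields (13).

*Low frequencies.* We have $Q=sZ_1/(1+sZ_1(G(\xi,\xi)+K_0))$. Since $\sigma_m<\omega_m$, the poles of $Z_1$ have moduli $\omega_m>2$. So on the half-disc of Lemma 5, $|Z_1|\lesssim|s|^{1/2}\lesssim\operatorname{Re}Z_1$, and (14) bounds the denominator of $Q$ from below. Also $sZ_1-s^{3/2}$ is holomorphic near that half-disc, with uniform bounds. Lemma 5 applies, and the upper bounds in Theorem 2 are proved. ∎

## V. Lower Bounds

### A. Linear loops

We now prove the lower bounds in Theorem 2. Assume $\Gamma<\infty$, so that $H$ is holomorphic on $\mathbb C_+$ with $|H|\le\Gamma$. Since $G(\xi,\xi)\ne0$ there, (5) at $x=y=\xi$ extends $Q$ to $\mathbb C_+$, and (5) remains valid. Eliminating $Q$ gives an identity whose coefficients do not depend on the loop:

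$$H(1,1)=P+\Lambda H(\xi,\xi),\qquad P=G(1,1)-\frac{G(1,\xi)^2}{G(\xi,\xi)},\qquad\Lambda=\frac{G(1,\xi)^2}{G(\xi,\xi)^2}.\tag{18}$$

*Step 1: preliminary facts.* If $\varepsilon_n=0$, then (9) shows that $\Lambda$ is regular at $i\omega_n$ while $P$ has a pole. This contradicts (18), so all $\varepsilon_n$ are positive.

Next, take a fixed bump function $\psi$ supported in one of the intervals $(0,\frac12)$, $(\frac12,1)$ that does not contain $\xi$. Choose $y$ with $\psi(y)=1$. By (5), $\int_0^1H(x,y;1)(\psi+\psi_{xxxx})\,dx=1$. Hence $\Gamma\gtrsim1$.

*Step 2: separation of time scales.* For $\sigma>0$, put

$$B(\sigma)=\int_0^\infty(e^{-\sigma t}-e^{-3\sigma t})\,d\big(|g(1,1;\cdot)|+|g(\xi,\xi;\cdot)|\big)(t).$$

Frullani's integral gives

$$\int_0^\infty B(\sigma)\frac{d\sigma}\sigma\le2\Gamma\log3.\tag{19}$$

Let $s_j=j\sigma+i\omega_n$ for $j=1,2,3$. The values of $H(1,1)$ at these points differ from one another by at most $B(\sigma)$, and so do those of $H(\xi,\xi)$.

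In parts 1, 2 and 3 of the theorem, let $\sigma_n$ be $\varepsilon_n^2$, $n\varepsilon_n^2$ and $n\varepsilon_n$, respectively. We shall find constants $M,\varepsilon_*>0$ such that

$$B(\sigma)\gtrsim\frac1{n^2\sigma}\qquad\text{if }\varepsilon_n\le\varepsilon_*\text{ and }M\sigma_n\le\sigma\le2M\sigma_n.\tag{20}$$

In this subsection write $\varepsilon=\varepsilon_n$ and $\tau=\sigma/n$. For $\tau\le1/3$, Lemma 1 gives at $s_j$

$$
\begin{aligned}
D_n&=2ij\omega_n\sigma\,(1+O(\tau)),& G(1,1)&=2/D_n+O(n^{-3}),\\
G(1,\xi)&=\pm\sqrt2\,\varepsilon/D_n+O(n^{-3}),& G(\xi,\xi)&=\varepsilon^2/D_n-E_n+O\big(n^{-3}(\varepsilon+\tau)\big).
\end{aligned}\tag{21}
$$

In particular, $|D_n|\asymp n^3\tau$.

*Step 3: proof of (20) in parts 1 and 2.* Let $\kappa=n$ in part 1 and $\kappa=1$ in part 2, so that $\tau\asymp M\varepsilon^2/\kappa$. Choose $M$ large and then $\varepsilon_*$ small.

In part 1, $|Q|\le k|s|\lesssim n^2$. In part 2, (21) gives $|G(\xi,\xi)|\gtrsim n^{-3}$, and (14) gives $|Q|\le1/(\cos\vartheta\,|G(\xi,\xi)|)$. In both cases $|Q|\lesssim n^3/\kappa$. Therefore

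$$|D_nG(1,\xi)^2Q|\lesssim\frac{\varepsilon^2}{\kappa\tau}+\tau\lesssim\frac1M+M\varepsilon^2.$$

By (5) and (21),

$$H(1,1;s_j)=\frac{1+O(M^{-1}+M\varepsilon^2)}{ij\omega_n\sigma}.$$

Comparing $j=1$ with $j=3$ proves (20).

*Step 4: proof of (20) in part 3.* Now $\tau\asymp M\varepsilon$. Choose $M$ small and then $\varepsilon_*$ much smaller than $M$. By (21),

$$G(\xi,\xi)=-E_n\big(1+O(\varepsilon/M)\big),\qquad G(1,\xi)=\pm\frac{\sqrt2\,\varepsilon}{D_n}\big(1+O(M)\big).$$

Consequently,

$$P(s_j)=\frac{1+O(\varepsilon/M)}{ij\omega_n\sigma},\qquad\Lambda_j:=\Lambda(s_j)=\frac{\Lambda_*}{j^2}\big(1+O(M+\varepsilon/M)\big),$$

where $\Lambda_*=-\varepsilon^2/(2\omega_n^2\sigma^2E_n^2)$ and $|\Lambda_*|\asymp M^{-2}$. Set

$$(c_1,c_2,c_3)=\Lambda_*^{-1}(\Lambda_2-\Lambda_3,\ \Lambda_3-\Lambda_1,\ \Lambda_1-\Lambda_2).$$

Then $\sum c_j=\sum c_j\Lambda_j=0$. By (18) and Step 2,

$$\Big|\sum_jc_jP(s_j)\Big|=\Big|\sum_jc_jH(1,1;s_j)-\sum_jc_j\Lambda_jH(\xi,\xi;s_j)\Big|\lesssim M^{-2}B(\sigma).$$

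On the other hand, $(c_1,c_2,c_3)$ is close to $(5,-32,27)/36$, so $\sum c_j/j$ is close to $-1/18$. The left side is therefore $\gtrsim1/(n^2\sigma)$, which proves (20).

*Step 5: summation.* Let $\mathcal K$ be the set of $n$ such that $2n-1$ is one of the $q_\ell$ and $\varepsilon_n\le\varepsilon_*$. Since $q_{\ell+2}\ge2q_\ell$, the sum of $n^{-2}$ over any subset of $\mathcal K$ is comparable to its largest term. So (20) gives

$$\sum_{n\in\mathcal K}\frac{\mathbf 1_{[M\sigma_n,2M\sigma_n]}(\sigma)}{n^2\sigma}\lesssim B(\sigma).$$

Integrating against $d\sigma/\sigma$ and using (19), we obtain $\sum_{n\in\mathcal K}1/(n^2\sigma_n)\lesssim\Gamma$.

For $2n-1=q_\ell$ we have $\varepsilon_n\asymp1/q_{\ell+1}$, so these are terms of (12), up to constants. The remaining terms of (12) have $q_{\ell+1}\lesssim1$. They contribute $O(1)$, which is $\lesssim\Gamma$ by Step 1. Lemma 3 completes the proof of Theorem 2. ∎

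**Remark 2.** Step 3 uses only $g(1,1;\cdot)$. When the series in part 1 or 2 diverges, the gain from a single actuator at $x=1$ is thus already infinite.

### B. Arbitrary controls

The next result allows $u$ to be any distribution. It covers nonlinear and time-varying laws, any set of sensors, and advance knowledge of the input.

**Theorem 8.** *Let $N=1$, $x_1=y$ and $r\in\{1,3\}$. Suppose that along some sequence $n\to\infty$ we have $\phi_n(y)\ne0$ and $n^r\varepsilon_n/|\phi_n(y)|\to0$. Then there is a smooth input $\alpha_1$, with $|\alpha_1|\le1$ and $\alpha_1(t)\to0$, such that for every $u$ and every solution of (1):*

- *$\|w(\cdot,t)\|_\infty$ is unbounded if $r=3$;*
- *$\|w_{xx}(\cdot,t)\|_{L^2}$ is unbounded if $r=1$.*

*For $y=1$ the hypothesis is equivalent to $\inf_nn^r\varepsilon_n=0$.*

*Proof.* Constants may depend on $\xi$. Along the sequence, $\varepsilon_n\to0$, so $\xi<1$. The addition formula for the sine then gives $\varepsilon_{n+1}\gtrsim1$.

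Put $c=\phi_n(\xi)/\phi_{n+1}(\xi)=O(\varepsilon_n)$ and $f=w_n-cw_{n+1}$. In (2) the control cancels, leaving

$$\ddot f+\omega_n^2f=\big(\phi_n(y)-c\phi_{n+1}(y)\big)\alpha_1+c(\omega_{n+1}^2-\omega_n^2)w_{n+1}.\tag{22}$$

Choose $n_j$ in the sequence with $n_j^r\varepsilon_{n_j}\le j^{-2}|\phi_{n_j}(y)|$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. On consecutive intervals $[T_j,T_j+L_j]$ set

$$\alpha_1=\psi_j/j,\qquad\psi_j(t)=\chi\big((t-T_j)/L_j\big)\cos\omega_{n_j}t.$$

Take $L_j\ge1$ so large that $\omega_{n_j}/L_j\le j^{-2}|\phi_{n_j}(y)|$ and $\int\psi_j^2\ge\frac14L_j\int\chi^2$.

Suppose the norm in the statement is bounded by $C_0$. Then $|w_m|\lesssim C_0m^{r-3}$, so the last term of (22) is $O(C_0n^r\varepsilon_n)$. Also $\|\ddot\psi_j+\omega_{n_j}^2\psi_j\|_{L^1}\lesssim\omega_{n_j}$. Test (22) with $n=n_j$ against $\psi_j/L_j$. For large $j$ this gives

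$$j^{-1}|\phi_{n_j}(y)|\lesssim C_0\big(n_j^r\varepsilon_{n_j}+\omega_{n_j}/L_j\big)\le2C_0\,j^{-2}|\phi_{n_j}(y)|,$$

which is impossible.

The last statement holds because $|\phi_n(1)|=\sqrt2$, and because one zero of the sequence $\varepsilon_n$ implies infinitely many. ∎

In particular, if $\mu(\xi)>4$, no control at $\xi$ protects the deflection against vanishing forces at $x=1$.

## VI. Exponential Stability in the Energy Space

We return to the norm of [1, Theorem 4]. Let

$$\nu_m=(m-\tfrac13)\pi,\qquad\rho_*=\frac{1+\sqrt3}2,$$

and attach to the beam the network

$$\ddot\eta_m+\dot\eta_m+\nu_m^4\eta_m=-\sqrt{\rho_*}\,u\quad(m\ge1),\qquad e(\xi,t)=\sqrt{\rho_*}\sum_{m\ge1}\eta_m(t).\tag{23}$$

The force $u$ is the multiplier of the constraint. This is the passive loop $1/Z=\rho_*\sum_ms/(s^2+s+\nu_m^4)$, anchored at the desired value $\bar w^d(\xi)$. Its parameters do not depend on $\xi$. The joint state $z=(e,\eta,e_t,\dot\eta)$ has the norm

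$$\|z\|^2=\|(e,e_t)\|_X^2+\sum_m\big(\nu_m^4|\eta_m|^2+|\dot\eta_m|^2\big).$$

**Theorem 9.** *If $\inf_nn\varepsilon_n>0$, there are $C,c>0$, depending on $\xi$ and $N$, such that the closed loop (1), (23) satisfies*

$$\|z(t)\|\le Ce^{-ct}\|z(0)\|+C\max_j\|\alpha_j-\bar\alpha_j\|_\infty.\tag{24}$$

*If $\inf_nn\varepsilon_n=0$ and some $x_j=1$, then no control at $\xi$ keeps $\|(e,e_t)\|_X$ bounded for all bounded inputs.*

*Proof.* The second statement is Theorem 8 with $r=1$. For the first, constants may depend on $\xi$.

Let $\mathcal V\subset L^2\times\ell^2$ consist of the pairs $v=(e,\eta)$ with $e\in\Phi$ and $\sum\nu_m^4|\eta_m|^2<\infty$ that satisfy the constraint in (23). It is densely and compactly embedded. Let $\mathcal A$ be the self-adjoint operator of the form $\|e_{xx}\|^2+\sum\nu_m^4|\eta_m|^2$ on $\mathcal V$, and let $\Pi(e,\eta)=(0,\eta)$. The closed loop is

$$\ddot v+\mathcal Av+\Pi\dot v=\sum_j(\alpha_j-\bar\alpha_j)\big(\delta(\cdot-x_j),0\big).$$

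*Step 1: the undamped modes.* If $\mathcal Av=\omega^2v$ with $v\neq0$, then $\omega\ge\omega_1$, and there is a multiplier $u$ such that

$$(\omega_m^2-\omega^2)\langle e,\phi_m\rangle=u\phi_m(\xi),\qquad(\nu_m^4-\omega^2)\eta_m=-\sqrt{\rho_*}\,u.$$

The numbers $\omega_m$ and $\nu_m^2$ are all distinct, and every $\varepsilon_m$ is positive. The constraint therefore excludes $u=0$, and we normalize $u=1$. The eigenvalue is then simple, $e=G(\cdot,\xi;i\omega)$, and

$$G(\xi,\xi;i\omega)+K_*(i\omega)=0,\qquad K_*(s)=\rho_*\sum_m\frac1{s^2+\nu_m^4}.\tag{25}$$

The left side increases in $\omega$ between its poles. So any two eigenfrequencies are separated by a pole.

*Step 2: the network cancels the near field.* For real $\beta\ge1$, use

$$\frac1{\nu^4-\beta^4}=\frac1{4\beta^3}\Big(\frac1{\nu-\beta}-\frac1{\nu+\beta}\Big)-\frac1{2\beta^2(\nu^2+\beta^2)},$$

together with

$$\cot(\nu_1-\beta)=\sum_{m\ge1}\Big(\frac1{\nu_m-\beta}-\frac1{\nu_m-\pi/3+\beta}\Big),\qquad\sum_m\frac1{\nu_m^2+\beta^2}=\frac1{2\beta}+O(\beta^{-2}).$$

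These give

$$K_*(i\beta^2)=\frac{\rho_*}{4\beta^3}\Big(\cot\big(\tfrac{2\pi}3-\beta\big)-1+O(1/\beta)\Big).\tag{26}$$

At $\beta=\beta_n$ the cotangent equals $\sqrt3$, and $\rho_*(\sqrt3-1)=1$.

For $\xi<1$ we have $E_n=1/(4\beta_n^3)+O(n^{-4})$, while for $\xi=1$ we have $\varepsilon_n=\sqrt2$. In both cases $1/n\lesssim\varepsilon_n$ by hypothesis. Lemma 1 and (26) thus yield, for $\omega\in I_n$ and $|\tau|$ below a small constant,

$$|G_n(\xi,\xi)+K_*|\lesssim n^{-3}(|\tau|+\varepsilon_n).$$

*Step 3: a uniform gap.* Let $\omega\in I_n$ be an eigenfrequency. For small $|\tau|$, (25) and Step 2 give $\varepsilon_n^2\lesssim|\tau|(|\tau|+\varepsilon_n)$. So in all cases $|\tau|\gtrsim\varepsilon_n$, that is, $|\omega-\omega_n|\gtrsim n\varepsilon_n\gtrsim1$. It follows that

$$\|e\|_\infty\lesssim\varepsilon_n/|D_n|+n^{-3}\lesssim n^{-3}.$$

By (25), $|K_*(i\omega)|=|e(\xi)|\lesssim n^{-3}$. By (26), $\sqrt\omega$ then stays a fixed distance from every $\nu_m$. Each eigenfrequency is thus at distance $\gtrsim1$ from all poles, and by Step 1 the eigenfrequencies have a uniform gap.

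Moreover, $|\eta_n|=\sqrt{\rho_*}/|\nu_n^4-\omega^2|\gtrsim n^{-3}$. The eigenvectors normalized in $L^2\times\ell^2$ therefore satisfy $\|e\|_\infty\lesssim1$ and $\|\eta\|_{\ell^2}\gtrsim1$.

*Step 4: conclusion.* Ingham's theorem [13] states that $\int_0^T|\sum a_le^{i\omega^{(l)}t}|^2dt\asymp\sum|a_l|^2$ for real frequencies with a uniform gap, provided $T>2\pi/\text{gap}$. Applied coordinatewise to solutions of $\ddot v+\mathcal Av=0$, it gives

$$\int_0^T\|\dot\eta\|_{\ell^2}^2\,dt\gtrsim\|z(0)\|^2,\qquad\int_0^T|e_t(x_j,t)|^2dt\lesssim\|z(0)\|^2.$$

For a bounded nonnegative damping operator, an observability inequality of the first kind implies exponential stability of the damped equation (Haraux [14]). The second inequality says, by duality, that the point forces are $L^2$-admissible. This property survives the bounded perturbation $\Pi$ [15, Section 5.4]. Summing Duhamel's formula over unit time intervals proves (24). ∎

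One may start the network with $\eta_1(0)=e(\xi,0)/\sqrt{\rho_*}$ and all other coordinates and velocities equal to zero. Then (24) gives the estimate of [1] for the beam alone. The hypothesis of Theorem 9 holds for every badly approximable $\xi$.

## VII. Examples

**The golden section.** Let $\xi=(\sqrt5-1)/2$. Every damper has infinite gain. The loop $\sqrt s$ restores (11), and the network (23) gives exponential stability.

**Positions that separate the classes.** Let $\xi/2=[0;3,a_2,a_3,\dots]$ with $a_{\ell+1}=2q_\ell^{\,m}$. All $q_\ell$ are odd, and $q_{\ell+1}\asymp q_\ell^{\,m+1}$. For $m=1$, (12) shows that every sectorial loop has infinite gain, while the passive loop (16) has finite gain. For $m=3$, Theorem 8 shows that every control fails against an actuator at $x=1$.

**The position $2/\pi$.** Here $\varepsilon_n=\sqrt2\,|\sin(2n-1)|$. The gain of $\sqrt s$ is finite exactly when the odd-indexed part of the Flint Hills series $\sum n^{-3}\sin^{-2}n$ converges. The threshold $5/2$ for that series is due to Alekseyev [16] and Meiburg [12]. Its convergence is asserted in the recent preprint [17], on which none of our proofs depends.

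## VIII. Conclusion

For the single-loop architecture of [1], we have found the worst-case deflection gain, up to constants, for the damper, for sectorial loops and for all linear loops. The restriction to rational positions comes from the damper and can be removed by a better loop. The limit of the architecture itself is the exponent $4$ for the deflection and the condition $\inf n\varepsilon_n>0$ for the energy.

The improved loops are infinite-dimensional, and their forces need not be bounded. One borderline case remains open. If $S_{3,1}(\xi)=\infty$ but $\inf n^3\varepsilon_n>0$, Theorem 2 excludes all linear loops, while Theorem 8 does not exclude nonlinear ones.

## Appendices

### A. Proof of Lemma 1

On the circle $|\beta-\beta_n|=7\pi/8$, both quotients in (4) are bounded uniformly in $n$, $x$ and $y$. So $G=O(n^{-3})$ and $G_{yy}=O(n^{-1})$ there. The $n$th term of (3) obeys the same bounds.

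By (3), $G_n$ and $\partial_y^2G_n$ are holomorphic in $\beta$ inside the circle. The maximum principle and Cauchy's estimate give (8), since $\partial_s=(2i\beta)^{-1}\partial_\beta$. For $n=1$, the bound on $\partial_sG_1$ follows directly from (3).

At $x=y=\xi$, the first quotient in (4) equals $\frac12\sin2\beta\xi+\sin^2\beta\xi\,\tan\beta$. Subtracting $\varepsilon_n^2/(\beta_n^4-\beta^4)$ from $G$ and letting $\beta\to\beta_n$ gives

$$G_n(\xi,\xi;i\omega_n)=-E_n+\frac{(1-2\xi)\sin2\beta_n\xi}{4\beta_n^3}+\frac{3\varepsilon_n^2}{8\beta_n^4}.$$

Finally, $\frac12\tanh\beta_n\xi\le2\beta_n^3E_n\le1$. This proves (9). ∎

### B. Proof of Lemma 3

Let $\theta=\xi/2$, and let $\|\cdot\|$ denote the distance to the nearest integer. For $q=2n-1$ we have $\varepsilon_n\asymp\|q\theta\|$. Also $1/(2q_{\ell+1})\le\|q_\ell\theta\|\le1/q_{\ell+1}$. This gives the lower bound in (12). For the upper bound we may assume that the right side is finite. It is at least $1$, because $q_0=1$.

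For odd $q$, let $p$ be an integer nearest to $q\theta$, and let $d=\gcd(p,q)$. The term $q^{-a}\|q\theta\|^{-b}$ is $d^{-a-b}$ times the term of the odd number $q/d$. So it suffices to sum over reduced fractions $p/q$.

The convergents give the right side of (12). By Legendre's theorem, the other fractions satisfy $|\theta-p/q|\ge1/(2q^2)$. For $(a,b)=(3,1)$ they contribute at most $2\sum q^{-2}$.

Let $b=2$, and consider the other fractions with $J\le q<2J$, where $J$ is a power of two. They are $(2J)^{-2}$-separated. If they are all at distance at least $LJ^{-2}$ from $\theta$, with $L\ge1/8$, their contribution is

$$\sum q^{-a-2}|\theta-p/q|^{-2}\lesssim J^{2-a}\sum_{i\ge0}(L+i)^{-2}\lesssim J^{2-a}/L.$$

The value $L=1/8$ is always allowed, and this settles $a=3$.

For $a=2$, let $q_\ell\le J<q_{\ell+1}$. At most two such $J$ have $4J>q_{\ell+1}$. For the others,

$$\Big|\theta-\frac pq\Big|\ge\frac1{qq_\ell}-\frac1{q_\ell q_{\ell+1}}\ge\frac1{4Jq_\ell},$$

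so we may take $L=J/(4q_\ell)$. Each $\ell$ therefore contributes $O(1)$. At least half of the $q_\ell$ are odd, and each odd one contributes at least $1$ to the right side of (12). ∎

### C. Proof of Claim 6

For $d\in[0,1]^{\mathbb N}$ and $\omega\in I_n$, let

$$R_n(d,\omega)=\sum_{m\ne n}\frac1{\omega_m^2+d_mm^3-\omega^2}.$$

By (10), each denominator is comparable to $|m-n|(m+n)^3$ in absolute value. Termwise estimates give

$$|R_n(d,\omega)-R_n(\tilde d,\omega)|\lesssim n^{-3}\|d-\tilde d\|_\infty,\qquad|R_n'|\lesssim n^{-3}.$$

Since $R_n(0,\omega)=\frac12G_n(1,1;i\omega)$, (8) gives $|R_n|\lesssim n^{-3}$. This proves the second assertion.

The equations $K_0(i\omega_n)=E_n$ can be written as

$$d_n=\frac{\rho}{n^3E_n-\rho\,n^3R_n(d,\omega_n)}.$$

For small $\rho$, the denominators are $\asymp1$ by (9). The right side then maps $[0,1]^{\mathbb N}$ into $[d_*,1]^{\mathbb N}$ with $d_*\asymp\rho$. Its Lipschitz constant in the supremum norm is $O(\rho^2)$. The contraction principle gives a solution. ∎

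### D. Proof of Claim 7

Every term of $Z_1$ has nonnegative real part on the imaginary axis. Hence $\operatorname{Re}R\ge\operatorname{Re}\sqrt{i\omega}\gtrsim n$. The term $\sqrt s$ and its derivative in $\tau$ are $O(n)$.

Without damping, the other terms of $R$ sum to

$$\sum_{m\ne n}\frac{\omega_ms}{D_m}=-\frac s2\,\partial_y^2G_n(1,1;s)=O(n),$$

by (8). We have $|D_m+2i\sigma_m\omega|\ge|D_m|$ and $\sigma_m\lesssim m$. By (10), damping changes the $m$th term by at most

$$\frac{2\sigma_m\omega_m\omega^2}{D_m^2}\lesssim\frac n{(m-n)^2}.$$

The derivative in $\tau$ of the damped $m$th term is bounded by a constant times

$$\frac{n\omega_m}{|D_m|}+\frac{n\omega_m\omega(\omega+\sigma_m)}{D_m^2}\lesssim\frac n{(m-n)^2}.$$

Summing over $m\ne n$ proves the claim. ∎

## References

[1] A. Badkoubeh, J. Zheng and G. Zhu, "Flatness-based deformation control of an Euler-Bernoulli beam with in-domain actuation," arXiv:1506.01434, 2015.

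[2] K. Ammari and M. Tucsnak, "Stabilization of Bernoulli-Euler beams by means of a pointwise feedback force," *SIAM J. Control Optim.*, 39, 1160–1181, 2000.

[3] R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, "Non-uniform stability of damped contraction semigroups," arXiv:1911.04804.

[4] K. Ammari, Z. Liu and M. Tucsnak, "Decay rates for a beam with pointwise force and moment feedback," *Math. Control Signals Systems*, 15, 229–255, 2002.

[5] F. L. Schwenninger, A. A. Wierzba and H. Zwart, "On BIBO stability of infinite-dimensional linear state-space systems," arXiv:2303.18148.

[6] J. P. Den Hartog, *Mechanical Vibrations*, 4th ed., McGraw-Hill, 1956.

[7] A. H. von Flotow and B. Schäfer, "Wave-absorbing controllers for a flexible beam," *J. Guidance Control Dynam.*, 9, 673–680, 1986.

[8] D. G. MacMartin and S. R. Hall, "Control of uncertain structures using an $H_\infty$ power flow approach," *J. Guidance Control Dynam.*, 14, 521–530, 1991.

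[9] M. A. Dahleh and J. B. Pearson, "$L^1$-optimal compensators for continuous-time systems," *IEEE Trans. Automat. Control*, 32, 889–895, 1987.

[10] C. Batty, A. Gomilko and Y. Tomilov, "A Besov algebra calculus for generators of operator semigroups and related norm-estimates," *Math. Ann.*, 379, 23–93, 2021.

[11] A. H. Kruse, "Estimates of $\sum_{k=1}^Nk^{-s}\langle kx\rangle^{-t}$," *Acta Arith.*, 12, 229–261, 1967.

[12] A. Meiburg, "Bounds on irrationality measures and the Flint-Hills series," arXiv:2208.13356, 2022.

[13] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, 41, 367–379, 1936.

[14] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, 46, 245–258, 1989.

[15] M. Tucsnak and G. Weiss, *Observation and Control for Operator Semigroups*, Birkhäuser, 2009.

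[16] M. A. Alekseyev, "On convergence of the Flint Hills series," arXiv:1104.5100, 2011.

[17] OpenAI, "The irrationality exponent of $\pi$ is 2," preprint, github.com/openai/math, 2026.
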